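\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bla}{{\boldsymbol\lambda}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\NC}{\mathsf{N}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\un}[1]{\underline{#1}}
\newcommand{\xa}{\mathsf a}
\newcommand{\xb}{\mathsf b}
\newcommand{\xc}{\mathsf c}
\newcommand{\xr}{\mathsf r}
\newcommand{\xx}{\mathsf x}
\newcommand{\xo}{\mathsf o}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Distributed Voltage Control on the Exact AC Model\\
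with Asynchronous and Delayed Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magn\'usson, Qu, and Li showed that the buses of a radial network can reach an optimal voltage profile by exchanging delayed messages with their neighbors, provided that the power flow is linear. We extend their controller to the \emph{nonlinear AC power flow}. The new controller uses one round of messages per control action, has constant parameters, and never exceeds the active or reactive power limits. We assume a known bound on the delays, a loadability condition, and Slater's condition for the linearization at each admissible injection. With explicit parameters, the injections then converge to a point that satisfies the AC voltage limits and the KKT conditions of the nonconvex problem \emph{exactly}. Light loading is not required: on feeders with a common $r/x$ ratio, the loadability condition holds until voltage collapse at the worst power factor. A variant with a sufficiently small gain converges linearly for almost all linear cost coefficients and voltage limits. Under a further condition on the loading and the line angles, the limit is globally optimal whenever no upper voltage limit is attained. An example shows that the original controller has to be modified to obtain these conclusions.
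\end{abstract}

\section*{Nomenclature}
\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$B,\rho,\gamma,\eta,\nu$}]
\item[$\mathcal N,\mathcal E$] The buses $1,\dots,N$ and the lines. The substation is bus $0$.
\item[$\mathcal C_i,\mathcal P_i$] The children of bus $i$, and the lines between $0$ and $i$.
\item[$d,\tau_{\max}$] The largest number of hops between two buses, and the delay bound.
\item[$Z,G$] The bus impedance matrix and its entrywise modulus.
\item[$\cS,\bar s$] The admissible injections and their largest apparent powers.
\item[$B,\rho,\gamma,\eta,\nu$] The parameters of the controller.
\end{IEEEdescription}
\subsection{Variables and Functions}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$B,\rho,\gamma,\eta,\nu$}]
\item[$s,V,v$] Net injections $s=p+\ii q$, voltage phasors, and $v=|V|^2$.
\item[$\bla,\lambda$] Multipliers $\bla=(\un\lambda,\bar\lambda)$ of the voltage limits, and $\lambda=\un\lambda-\bar\lambda$.
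\item[$E,y,w$] Phasor estimates, adjoint variables, and anchors.
\end{IEEEdescription}
\subsection{Notations}
Products, quotients, moduli, and inequalities of vectors are entrywise, and $^*$ is complex conjugation. We identify $\C^N$ with $\R^{2N}$, so $\langle f,f'\rangle=\re\sum_i f_i^*f_i'$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces. Projection onto an interval is $[\cdot]_{\un x}^{\bar x}$, the normal cone of a convex set $\mathcal X$ is $\NC_{\mathcal X}$, and $\Delta f(t)=f(t+1)-f(t)$.

\section{Introduction}
\subsection{Motivation}
Inverters and flexible loads can regulate the voltages of a distribution network if their actions are coordinated. Coordination through messages between adjacent buses is attractive because it needs no central unit, but these messages may be late or lost. The \textbf{DIST-OPT} controller of Magn\'usson, Qu, and Li~\cite{MQL} was designed for this situation. Their Theorem~1 proves convergence to the optimal injections under Slater's condition, bounded delays, a small step-size, and a linear relation between injections and squared voltages.

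The last hypothesis matters. In the AC simulations of~\cite{MQL}, joint active and reactive control misses the optimal cost by $59.92\%$ on average, and the analysis under the AC model is left open. There are two obstacles. The sensitivities of the voltages now depend on the state of the entire network, of which each bus has only an outdated view. In addition, the optimization problem is nonconvex, so dual decomposition loses its justification.

\subsection{Related Work}
Controllers with neighbor-to-neighbor communication are analyzed on linearized models in~\cite{BCCZ,QuLi,MQL}; see~\cite{Patari} for unbalanced networks. The delay analysis in~\cite{MQL} builds on~\cite{LowLapsley}. Later work on asynchronous dual methods provides local step-size rules~\cite{Bianchi} and an $O(1/t)$ rate~\cite{Su}, but it concerns convex problems. The controller in~\cite{DSD} combines voltage feedback with packet losses. It uses an aggregator and reaches a neighborhood of the solution of a regularized linear approximation. The hierarchical method of~\cite{Liang} uses more accurate, but still approximate, sensitivities.

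Guarantees for the nonlinear model are available with more coordination, for example through the online gradient method of~\cite{GanLow}. The closest result is that of H\"aberle \emph{et al.}~\cite{Haberle}. Their controller converges to the set of KKT points if every linearized problem is feasible and satisfies the linear independence constraint qualification (LICQ). It solves a network-wide quadratic program with the current Jacobian for every control action. The recent data-driven method of Dong \emph{et al.}~\cite{Dong} also solves a central program at each step, and converges to a neighborhood of KKT points. Neither treats delayed communication.

We use several existing ideas. The message passing scheme is that of~\cite{MQL}. Adjoint gradients of the power flow go back to~\cite{Dommel}, and our existence argument follows the fixed-point methods of~\cite{BZ,WBLP,DMS}. The proximal anchor, the potential $2P-D$, and the square-root dual error bound in our proofs come from the smoothed descent-ascent method of Zhang \emph{et al.}~\cite{ZhangLuo,ZXSL}. Pu, Sun, and Zhang~\cite{Pu} applied that method with capped multipliers to nonlinear constraints. These methods evaluate gradients at the current iterate. Here the gradients are produced by a delayed nonlinear iteration inside the feedback loop.

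\subsection{Main Contributions}
We give a controller, \textbf{AC-DIST-OPT}, with the communication pattern, voltage measurements, and hard power limits of \textbf{DIST-OPT}. Under bounded delays, a loadability condition (Assumption~\ref{as:load}), and a Slater condition on the linearizations (Assumption~\ref{as:slater}), we prove the following.
\begin{enumerate}
\item With explicit constant parameters, the injections converge to a single KKT point of the AC problem (Theorem~\ref{th:main}). We do not assume LICQ, small multipliers, strictly convex costs, or an exact convex relaxation.
\item For almost all linear cost coefficients and voltage limits, a variant with a small enough gain converges linearly (Theorem~\ref{th:linear}).
\item If the loading and the line angles satisfy~\eqref{eq:angle}, then the limit is globally optimal provided that the multipliers of the \emph{upper} limits are zero or suitably small. Those of the lower limits may be of any size (Theorem~\ref{th:global}).
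\end{enumerate}
To our knowledge, this is the first exact convergence guarantee on the nonconvex AC problem for a feedback controller that uses one round of delayed neighbor messages per action. We do not claim global optimality in general, since our assumptions allow several local minima (Section~\ref{sec:ex}). As in the theorem of~\cite{MQL}, the problem data are constant in time.

\section{System Model and Problem Formulation}
\subsection{System Model: AC Power Flow in Radial Networks}
The network is a tree rooted at the substation, where $V_0=1$ per unit. The line $(i,j)\in\mathcal E$ from a parent $i$ to a child $j$ has impedance $z_{ij}=z_{ji}=r_{ij}+\ii x_{ij}\neq0$ with $r_{ij},x_{ij}\ge0$. Put
\[
Z_{ij}=\sum_{(k,l)\in\mathcal P_i\cap\mathcal P_j}z_{kl},\qquad G_{ij}=|Z_{ij}|.
\]
Kirchhoff's laws read
\begin{equation}\label{eq:pf}
V=\one+Z\,(s/V)^*.
\end{equation}
On a tree, this is equivalent to the nonlinear branch flow model~\cite{LowI}. The approximation used in~\cite{MQL} is $v=\one+Rp+Xq$, where $R+\ii X=2Z$.

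The net injection of bus $i$ lies in a nonempty rectangle $\cS_i=[\un p_i,\bar p_i]+\ii[\un q_i,\bar q_i]$, which is a point if the bus is not controllable. Let $\cS=\prod_i\cS_i$ and $\bar s_i=\max_{s_i\in\cS_i}|s_i|$. Some restriction on $\cS$ is needed for~\eqref{eq:pf} to have a solution.

\begin{assumption}[Loadability]\label{as:load}
There is a vector $m'>0$ with $m'+G(\bar s/m')<\one$.
\end{assumption}

The choice $m'=\one/2$ gives the familiar condition $\|G\bar s\|_\infty<1/4$, cf.~\cite{BZ,WBLP}. The next lemma is proved in Appendix~\ref{app:model}.

\begin{lemma}\label{le:pf}
\begin{enumerate}[a)]
\item Under Assumption~\ref{as:load}, the iteration $m\leftarrow\one-G(\bar s/m)$ started at $\one$ converges to a vector $m>0$, and $K=G\diag(\bar s/m^2)$ has spectral radius $\kappa<1$. For $|s|\le\bar s$, Equation~\eqref{eq:pf} has exactly one solution $V(s)$ in $\mathcal V=\{V:|V-\one|\le\one-m\}$. The map $V(\cdot)$ extends smoothly to a neighborhood of $\{|s|\le\bar s\}$.
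\item If all lines have the same $r/x$ ratio, then Assumption~\ref{as:load} holds if and only if, for some $\epsilon>0$, Equation~\eqref{eq:pf} is solvable for all $|s|\le(1+\epsilon)\bar s$.
\end{enumerate}
\end{lemma}

The network operates at this high-voltage solution. We write $v(s)=|V(s)|^2$ and $\mu=\min_im_i$. Note that $m\le|V|\le(2-\mu)\one$ on $\mathcal V$.

\subsection{Optimal Voltage Control}
We consider the problem of~\cite{MQL} with the exact map $v(\cdot)$:
\begin{equation}\label{eq:opf}
\underset{s\in\cS}{\text{minimize}}\ \ C(s)=\sum_{i=1}^N\Big(\frac{a_i^{\mathtt P}}2p_i^2+b_i^{\mathtt P}p_i+\frac{a_i^{\mathtt Q}}2q_i^2+b_i^{\mathtt Q}q_i\Big)
\quad\text{subject to}\quad
g(s):=\begin{bmatrix}\un v-v(s)\\ v(s)-\bar v\end{bmatrix}\le0.
\end{equation}
We require only that $a_{\min}=\min_i\min\{a_i^{\mathtt P},a_i^{\mathtt Q}\}\ge0$. The Lagrangian is $\cL(s,\bla)=C(s)+\bla\tran g(s)$. A point $s\in\cS$ is a \emph{KKT point} with multiplier $\bla\ge0$ if
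\[
0\in\nabla_s\cL(s,\bla)+\NC_\cS(s),\qquad g(s)\le0,\qquad\bla\tran g(s)=0.
\]

\begin{assumption}[Slater's condition for the linearizations]\label{as:slater}
There is $\delta>0$ such that for each $s\in\cS$ some $s'\in\cS$ satisfies $g(s)+g'(s)(s'-s)\le-\delta\one$.
\end{assumption}

For a linear power flow this is Slater's condition. It also follows, by compactness, from the feasibility and LICQ hypothesis of~\cite{Haberle}. It can be verified from a single point whose margin exceeds a term quadratic in the control range (see Appendix~\ref{app:model}).

\begin{lemma}\label{le:margin}
Let $s^\circ\in\cS$ satisfy $g(s^\circ)\le-\delta^\circ\one$, and let $\varrho_i=\max_{s_i\in\cS_i}|s_i-s_i^\circ|$. Under Assumption~\ref{as:load}, Assumption~\ref{as:slater} holds with
\[
\delta=\delta^\circ-5\mu^{-3}\|(I-K)^{-1}\|_\infty^3\|G\varrho\|_\infty^2
\]
whenever this number is positive.
\end{lemma}

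\subsection{Distributed Optimal Voltage Control}
Bus $i$ knows the controller parameters, its cost, its limits, its net injection, and $Z_{ii}$. It measures $v_i$, but no phase angles. It sends one message to each neighbor per iteration. If $\alpha(t)$ is a sequence of messages, then the receiver holds $\hat\alpha(t)=\alpha(t-\tau)$ at time $t$. The delay $\tau\in\{0,\dots,\tau_{\max}\}$ may depend arbitrarily on the link, the direction, and $t$. This is the model of~\cite{MQL}. It covers reordering and bounded runs of lost messages.

\section{Algorithm and Main Results}
\subsection{Algorithm}
\noindent\rule{\columnwidth}{1.5pt}\\
\textbf{AC-DIST-OPT}, with parameters $B,\rho,\gamma,\eta>0$ and $\nu\in\{0,2\}$\\[-1ex]
\rule{\columnwidth}{1.5pt}
\begin{enumerate}[\bf STEP 1]
\item \textbf{Initialization:} Let $t=0$, $\un\lambda_i(0)=\bar\lambda_i(0)=y_i(0)=0$, $E_i(0)=1$, and $w_i(0)\in\cS_i$. Messages with a time index $t\le0$ are zero.
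\item \textbf{Local Control:} Bus $i$ computes $\hat\zeta_i(t)=2y_i(t)/E_i(t)^*$ and applies $s_i(t)=p_i(t)+\ii q_i(t)$, where
\[
p_i(t)=\left[\frac{\re(\hat\zeta_i(t)+\rho w_i(t))-b_i^{\mathtt P}}{a_i^{\mathtt P}+\rho}\right]_{\un p_i}^{\bar p_i},\qquad
q_i(t)=\left[\frac{\im(\hat\zeta_i(t)+\rho w_i(t))-b_i^{\mathtt Q}}{a_i^{\mathtt Q}+\rho}\right]_{\un q_i}^{\bar q_i}.
\]
\item \textbf{Local Measurement:} Bus $i$ reads $v_i(t)=v_i(s(t))$ and sets
\begin{gather*}
\un\lambda_i(t+1)=[\un\lambda_i(t)+\gamma(\un v_i-v_i(t))]_0^B,\qquad
\bar\lambda_i(t+1)=[\bar\lambda_i(t)+\gamma(v_i(t)-\bar v_i)]_0^B,\\
w_i(t+1)=w_i(t)+\eta\,|s_i(t)-w_i(t)|^\nu\,(s_i(t)-w_i(t)).
\end{gather*}
It then forms the pair
\begin{equation}\label{eq:f}
f_i(t+1)=\left(\frac{s_i(t)^*}{E_i(t)^*},\ \ \lambda_i(t+1)E_i(t)^*-\frac{s_i(t)y_i(t)^*}{E_i(t)^2}\right)\in\C^2.
\end{equation}
\item \textbf{Communication:} Bus $i$ sends $\alpha_i$ to its parent and $\beta_j$ to each child $j$:
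\begin{align*}
\alpha_i(t+1)&=f_i(t+1)+\sum_{k\in\mathcal C_i}\hat\alpha_k(t),\\
\beta_j(t+1)&=Z_{ii}\Big(f_i(t+1)+\sum_{k\in\mathcal C_i\setminus\{j\}}\hat\alpha_k(t)\Big)+\hat\beta_i(t).
\end{align*}
The substation takes no part, and $\hat\beta_i=0$ for its children.
\item \textbf{Local Computation:} Bus $i$ sets
\[
\big(E_i(t+1)-1,\ y_i(t+1)\big)=Z_{ii}\Big(f_i(t+1)+\sum_{k\in\mathcal C_i}\hat\alpha_k(t+1)\Big)+\hat\beta_i(t+1).
\]
\item \textbf{Next Iteration:} Increase $t$ by one and return to \textbf{STEP 2}.
\end{enumerate}
\noindent\rule{\columnwidth}{1.5pt}

Each message consists of two complex numbers, no bus waits, and $s(t)\in\cS$ for all $t$. \textbf{DIST-OPT} is recovered by taking $\rho=0$ and $B=\infty$, freezing $E=\one$, and deleting the term $s_iy_i^*/E_i^2$.

\subsection{Main Results}
For a vector $\Lambda\ge0$, define
\begin{equation}\label{eq:const}
\begin{gathered}
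\omega=\frac{1-\kappa}2,\qquad M=(\tau_{\max}+1)d+1,\qquad T=\frac M\omega\ge2,\qquad H=\frac{6\|G\|}{\mu\omega},\\
Y(\Lambda)=2\|(I-K)^{-1}G\Lambda\|_\infty,\qquad \ell(\Lambda)=\frac{5\|G\|\,Y(\Lambda)}{\mu^3\omega^2}.
\end{gathered}
\end{equation}
Write $\ell=\ell(B\one)$ and $\cB=[0,B]^{2N}$. We choose, in this order,
\begin{equation}\label{eq:param}
B>\frac{\max_\cS C-\min_\cS C}{\delta},\qquad\rho\ge8T\ell,\qquad0<\gamma\le\frac{\rho}{30\,TH^2}.
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:load} and~\ref{as:slater} and the conditions~\eqref{eq:param} hold. Take $\nu=2$ and $\eta>0$ with
\begin{equation}\label{eq:eta}
40\,T\eta\max_i(\operatorname{diam}\cS_i)^2\le1,\qquad\eta\le\frac{\gamma\rho}{(144B)^2N}.
\end{equation}
Then, for all delays bounded by $\tau_{\max}$,
\[
\lim_{t\to\infty}s(t)=\hat s,
\]
where $\hat s$ is a KKT point of the AC problem~\eqref{eq:opf}. In particular, $\un v\le v(\hat s)\le\bar v$. Every limit point of $\bla(t)$ is a multiplier for $\hat s$, and $\|s(t)-\hat s\|=O(t^{-\epsilon})$ for some $\epsilon>0$.
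\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The cubic anchor update ($\nu=2$) is what lets one explicit gain cover degenerate problems as well. The linear update ($\nu=0$) gives a better rate on typical problems, but our bound on its gain is not explicit.

\begin{theorem}\label{th:linear}
Fix a network and a set $\cS$ satisfying Assumption~\ref{as:load}, the coefficients $a^{\mathtt P},a^{\mathtt Q}$, and $B>0$. The following holds for all $(b^{\mathtt P},b^{\mathtt Q},\un v,\bar v)\in\R^{4N}$ outside a set of measure zero. Let Assumption~\ref{as:slater} and~\eqref{eq:param} hold, and take $\nu=0$. Then for every sufficiently small $\eta>0$ there is $\theta<1$ such that, for all delays bounded by $\tau_{\max}$,
\[
\|s(t)-\hat s\|+\|\bla(t)-\hat\bla\|=O(\theta^t),
\]
where $\hat s$ is a KKT point of~\eqref{eq:opf} with multiplier $\hat\bla$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:linear}.\end{proof}

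In both theorems, the limit and the constant in $O(\cdot)$ may depend on $w(0)$ and on the delays. The next result identifies limits that are globally optimal. Let $\varphi\in[0,\pi/2]$ be the largest difference between the arguments of two line impedances.

\begin{theorem}\label{th:global}
Let Assumption~\ref{as:load} hold, and suppose that
\begin{equation}\label{eq:angle}
(2-\mu)^2\le(1-2\|K\|_\infty)(1+\cos\varphi).
\end{equation}
Then every $v_i$ is concave on $\cS$. A KKT point $\hat s$ with multiplier $(\un\lambda,\bar\lambda)$ is a global solution of~\eqref{eq:opf} if $\ell(\bar\lambda)\le4a_{\min}$, and in particular if $v(\hat s)<\bar v$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

For instance, $\|G\bar s\|_\infty\le0.1$ gives $\mu\ge0.887$ and $\|K\|_\infty\le0.128$. Then~\eqref{eq:angle} holds for $\varphi\le\pi/4$, whatever the number of buses. Under~\eqref{eq:angle}, and with $\bar v$ large enough, concavity also reduces Assumption~\ref{as:slater} to the ordinary Slater condition. For such under-voltage problems we thus obtain convergence to a global AC optimum under Slater's condition. Theorem~\ref{th:global} is related to the exactness of convex relaxations~\cite{LavaeiLow,GLTL}, and its proof uses a sign certificate of the kind found there and in~\cite{Dai}.

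\subsection{Extension to General Costs and Constraints}
\textbf{STEP 2} minimizes $C_i(s_i)-\langle\hat\zeta_i(t),s_i\rangle+\frac\rho2|s_i-w_i(t)|^2$ over $\cS_i$, where $C_i$ is the cost of bus $i$. With the step written this way, the proof of Theorem~\ref{th:main} applies unchanged to convex, continuously differentiable, semialgebraic costs $C_i$ and to compact, convex, semialgebraic sets $\cS_i$. This includes apparent power limits.

\section{Algorithm Intuition}
Assumption~\ref{as:load} is in force from now on. To lower the Lagrangian, bus $i$ needs the $i$th entry of the price vector
\[
\zeta(s,\lambda)=\nabla_s\big(\lambda\tran v(s)\big).
\]
In the linear model this vector is $2Z\lambda$. In the AC model it solves a fixed-point equation whose only nonlocal operation is again multiplication by $Z$.

\begin{lemma}\label{le:adj}
Let $|s|\le\bar s$, $\lambda\in\R^N$, and $V=V(s)$. The equation
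\begin{equation}\label{eq:adj}
y=Z\big(\lambda V^*-s\,y^*/V^2\big)
\end{equation}
has a unique solution. It satisfies $|y|\le(2-\mu)(I-K)^{-1}G|\lambda|$ and $\zeta(s,\lambda)=2y/V^*$.
\end{lemma}

The messages perform this multiplication on outdated inputs, as in~\cite[Lemma~2]{MQL}.

\begin{lemma}\label{le:msg}
Put $f(t)=0$ for $t\le0$. There are integers $0\le\tau_{ij}(t)\le M-1$ such that
\begin{equation}\label{eq:msg}
\big(E_i(t)-1,\ y_i(t)\big)=\sum_{j=1}^NZ_{ij}\,f_j\big(t-\tau_{ij}(t)\big).
\end{equation}
Moreover, $E(t)\in\mathcal V$ and $|y(t)|\le2B(I-K)^{-1}G\one$ for all $t$. In particular, the algorithm is well defined.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:adj}. They show that the buses iterate~\eqref{eq:pf} and~\eqref{eq:adj} asynchronously while $s$ and $\lambda$ keep changing. Neither iteration is ever run to completion. The central estimate, proved in Appendix~\ref{app:track}, is that the resulting price error is bounded by a discounted sum of past moves. We put $s(t)=0$ and $\bla(t)=0$ for $t<0$.

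\begin{lemma}\label{le:track}
\begin{enumerate}[a)]
\item For all $t\ge0$, we have $\|\hat\zeta(t)-\zeta(s(t),\lambda(t))\|\le\rho\,\xc(t)$, where
\[
\xc(t)=\frac1\rho\sum_{k\ge1}\Big(1-\frac1T\Big)^{k-1}\Big(H\|\Delta\bla(t-k)\|+\ell\|\Delta s(t-k)\|\Big).
\]
\item If $|s|,|s'|\le\bar s$ and $|\lambda|,|\lambda'|\le\Lambda$, then
\[
\|\zeta(s,\lambda)-\zeta(s',\lambda')\|\le\frac H{\sqrt2}\|\lambda-\lambda'\|+\frac{\ell(\Lambda)}4\|s-s'\|.
\]
\end{enumerate}
\end{lemma}

The term $\ell\|\Delta s\|$ has no counterpart in the linear model. It creates a second delayed feedback loop, from injections to prices and back. The condition $\rho\ge8T\ell$ makes this loop contractive. It also makes the Lagrangian plus the proximal term strongly convex. The anchor $w$ follows $s$ slowly, so the proximal term vanishes in the limit and causes no bias.

\section{Examples}\label{sec:ex}
We give two analytical examples and report no simulations. Both have one line with $z_{01}=\ii$. By~\eqref{eq:pf}, $v$ is then the larger root of
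\[
v^2-(1+2q)v+p^2+q^2=0.
\]
Assumption~\ref{as:load} reads $\bar s<1/4$, and the term subtracted in Lemma~\ref{le:margin} is $5\varrho^2(1-4\bar s)^{-3/2}$.

\subsection{The Original Controller Can Miss Every KKT Point}
Take $p\in[-0.11,-0.09]$, $q\in[0,0.05]$, $[\un v,\bar v]=[1,1.1]$, and the cost $\frac12(p+0.1)^2+\frac12q^2$. The point $s^\circ=-0.1+0.03\ii$ has $\delta^\circ>0.049$, and the subtracted term is below $0.014$. So both assumptions hold.

Since $R=0$, \textbf{DIST-OPT} applies $p(t)=-0.1$ at all times, for every step-size. Suppose that a KKT point had $p=-0.1$. There $\partial v/\partial p\ne0$, so stationarity in $p$ forces $\lambda=0$. Stationarity in $q$ then gives $q=0$, hence $v<1$, which is infeasible. Thus Theorem~1 of~\cite{MQL} becomes false if the linear model is simply replaced by the AC model.

\subsection{The Assumptions Allow Several Local Minima}
Take $p\in[-0.01,0.02]$, $q\in[-0.03,0.01]$, $[\un v,\bar v]=[0.9,1]$, and the cost $-q$. The point $s^\circ=-0.02\ii$ has $\delta^\circ>0.04$, and the subtracted term is below $0.009$. The voltage limits reduce to $q\le1-\sqrt{1-p^2}$. There is a strict local minimum at each end of the range of $p$, and their costs differ. Theorem~\ref{th:main} therefore covers problems that are not convex.

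\section{Conclusion}
Under a loadability condition and a Slater condition on the linearizations, bounded-delay communication between neighbors suffices to drive a radial AC network to an exact KKT point of the voltage control problem. The buses obtain the true sensitivities by running the power flow and its adjoint over the same message pattern that serves the linear model. Our explicit constants are conservative. Numerical tuning, time-varying loads, and unbounded delays remain to be studied.

\appendices
\section{Convergence: Proof of Theorem~\ref{th:main}}\label{app:main}
Let $\cL_\rho(s,\bla,w)=\cL(s,\bla)+\frac\rho2\|s-w\|^2$. We have $g'(s)\tran\bla=-\zeta(s,\lambda)$ and $\|\lambda\|\le\sqrt2\|\bla\|$. By Lemma~\ref{le:track}b), $g$ is therefore $H$-Lipschitz on $\cS$. Since $\rho\ge16\ell$, the same lemma shows that $\cL_\rho$ is $(\rho/2)$-strongly convex in $s\in\cS$ for $\bla$ in a neighborhood of $\cB$.

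Let $u(\bla,w)$ be the minimizer of $\cL_\rho$ over $\cS$, let $D(\bla,w)$ be the minimum, and let $P(w)=\max_{\bla\in\cB}D(\bla,w)$. By the minimax theorem, $\cL_\rho(\cdot,\cdot,w)$ has a saddle point $(u^\sharp(w),\bla^\sharp(w))$ on $\cS\times\cB$, and
\begin{equation}\label{eq:P}
P(w)=\min_{s\in\cS}\Big\{\max_{\bla\in\cB}\cL(s,\bla)+\frac\rho2\|s-w\|^2\Big\}
\end{equation}
with the unique minimizer $u^\sharp(w)$. By Danskin's theorem, $D$ and $P$ are continuously differentiable, with
\[
\nabla_\bla D=g(u),\qquad\nabla_wD=\rho(w-u),\qquad\nabla P=\rho(w-u^\sharp).
\]
Our Lyapunov function adds the price error to the potential of~\cite{ZXSL}:
\[
\Psi(\bla,w)=\frac{2P(w)-D(\bla,w)}\rho,\qquad\Phi(t)=\Psi(\bla(t),w(t))+\xc(t)^2.
\]

We drop the index $t$ and mark time $t+1$ by $^+$. Put $\Gamma=\rho/(\gamma H^2)\ge30T$ and
\begin{gather*}
\tilde u=u(\bla^+,w),\qquad\xx=s-w,\qquad\xo=\tilde u-u^\sharp(w),\\
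\xa=\frac H\rho\|\Delta\bla\|,\qquad\xb=\|\Delta w\|,\qquad\xr=(\Gamma+2)\xa+2\xc.
\end{gather*}
Finally, let $\cM(s,\bla)=(\nabla_s\cL(s,\bla),-g(s))+\NC_{\cS\times\cB}(s,\bla)$. The next lemma is proved in Appendix~\ref{app:desc}.

\begin{lemma}\label{le:desc}
If~\eqref{eq:param} holds, then at every iteration
\begin{gather}
\|s-\tilde u\|\le2\xa+2\xc\le\xr,\qquad\dist\big(g(\tilde u),\NC_\cB(\bla^+)\big)\le H\xr,\qquad\xc^+\le\xc+2\xa+\xb,\label{eq:res}\\
\frac\rho4\|\xo\|^2\le P(w)-D(\bla^+,w)\le H\xr\,\|\bla^\sharp(w)-\bla^+\|,\label{eq:gap}\\
\Psi(\bla^+,w^+)-\Psi(\bla^+,w)\le\langle2\xo-\xx,\Delta w\rangle+2(\xa+\xc)\xb+\tfrac52\xb^2,\label{eq:wstep}\\
\Phi^+-\Phi\le-\frac{\xr^2}{3\Gamma}+10T\xb^2+\langle2\xo-\xx,\Delta w\rangle.\label{eq:desc}
\end{gather}
\end{lemma}

The optimality conditions of $\tilde u$ and of the saddle point, together with~\eqref{eq:res}, give
\begin{equation}\label{eq:Mres}
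\dist(0,\cM(\tilde u,\bla^+))\le\rho(\|\xx\|+\xr)+H\xr,\qquad
\dist(0,\cM(u^\sharp,\bla^\sharp))\le\rho(\|\xx\|+\xr+\|\xo\|).
\end{equation}

\underline{\textbf{Step 1: Descent.}} By~\eqref{eq:eta} and induction, $w_i^+$ is a convex combination of $w_i$ and $s_i$. So $w(t)\in\cS$, and $10T\xb^2\le\frac\eta4\sum_i|\xx_i|^4$. The inequality $2\xi^3\xi'\le\frac14\xi^4+108\,\xi'^4$ for $\xi,\xi'\ge0$ gives
\[
2\langle\xo,\Delta w\rangle\le\frac\eta4\sum_i|\xx_i|^4+108\,\eta\|\xo\|^4.
\]
The diameter of $\cB$ is $B\sqrt{2N}$, so~\eqref{eq:gap} gives $\|\xo\|^4\le32NB^2H^2\xr^2/\rho^2$. By~\eqref{eq:eta}, it follows that $108\,\eta\|\xo\|^4\le\xr^2/(6\Gamma)$. Inserting these bounds in~\eqref{eq:desc} yields
\[
\Phi-\Phi^+\ge\frac{\xr^2}{6\Gamma}+\frac\eta2\sum_i|\xx_i|^4.
\]
Since $\Psi$ is bounded on $\cB\times\cS$, the sequence $\Phi(t)$ decreases to a finite limit $\Phi_\infty$. Put $F_t=\Phi(t)-\Phi_\infty$ and $e_t=\|\xx\|+\sqrt{\xr}$. Then
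\begin{equation}\label{eq:e4}
e_t^4=O(F_t-F_{t+1}),
\end{equation}
so $e_t\to0$. Moreover, $\|\xo\|=O(e_t)$ and $\xb=O(e_t^3)$, while $\xa$, $\xc$, and $\xc^+$ are $O(e_t^2)$.

\underline{\textbf{Step 2: Convergence to one point.}} We use the \L ojasiewicz inequality in the following form~\cite[Theorem~3.1]{BDL}, in the manner of~\cite{AB}. Let $\mathcal X$ be compact, convex, and semialgebraic, and let $\Psi$ be semialgebraic on $\mathcal X$ and $C^1$ near it. Then each $\chi_0\in\mathcal X$ has a neighborhood in $\mathcal X$ on which
\[
|\Psi(\chi)-\Psi(\chi_0)|^\vartheta\le c\,\dist\big(0,\nabla\Psi(\chi)+\NC_{\mathcal X}(\chi)\big)
\]
for some $c>0$ and $\vartheta\in(0,1)$.

The graph of $V(\cdot)$ over $\cS$ is semialgebraic. By the Tarski--Seidenberg theorem, so is our $\Psi$ on $\mathcal X=\cB\times\cS$. Covering the compact set $\{\Psi=\Phi_\infty\}$ by finitely many neighborhoods gives one $c$ and one $\vartheta\in[\frac12,1)$ that are valid near this set. The points $(\bla^+,w)$ approach the set, because $\xa,\xc\to0$. At these points,
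\[
\nabla_\bla\Psi=-g(\tilde u)/\rho,\qquad\nabla_w\Psi=-\xx+(s-\tilde u)+2\xo.
\]
Hence~\eqref{eq:res} gives $|\Psi(\bla^+,w)-\Phi_\infty|=O(e_t^{1/\vartheta})$. By~\eqref{eq:wstep}, $\Phi^+\le\Psi(\bla^+,w)+O(e_t^4)$. Therefore $F_{t+1}=O(e_t^{1/\vartheta})$.

Let $k=4\vartheta-1\in[1,3)$. By~\eqref{eq:e4}, there is $c'>0$ with $F_t\ge F_{t+1}(1+c'F_{t+1}^k)$ for large $t$. As long as $F_{t+1}>0$, this implies $F_{t+1}^{-k}-F_t^{-k}\ge c'/(1+c'F_0^k)$. Thus $F_t=O(t^{-1/k})$. H\"older's inequality and~\eqref{eq:e4} now give
\[
\sum_{t=n}^{2n-1}\|\Delta w(t)\|=O\Big(\sum_{t=n}^{2n-1}e_t^3\Big)=O\big(n^{1/4}F_n^{3/4}\big)=O\big(n^{-(3-k)/(4k)}\big).
\]
Summing over dyadic blocks shows that $w(t)$ converges at this rate to some $\hat s\in\cS$. Since $\|\xx\|=O(F_t^{1/4})$, we obtain $\|s(t)-\hat s\|=O(t^{-\epsilon})$ for some $\epsilon>0$.

\underline{\textbf{Step 3: The limit is a KKT point.}} Let $\hat\bla$ be a limit point of $\bla(t)$. We have $\tilde u\to\hat s$, and $\cM$ has a closed graph. So~\eqref{eq:Mres} gives $0\in\cM(\hat s,\hat\bla)$. In particular $g(\hat s)\in\NC_\cB(\hat\bla)$, which implies $\hat\bla\tran g(\hat s)\ge0$. Take $s'$ from Assumption~\ref{as:slater} at $\hat s$. Convexity of $C$ gives
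\[
0\le\langle\nabla C(\hat s),s'-\hat s\rangle+\hat\bla\tran g'(\hat s)(s'-\hat s)\le C(s')-C(\hat s)-\delta\,\one\tran\hat\bla.
\]
By~\eqref{eq:param}, $\one\tran\hat\bla<B$, so no multiplier is at its cap. The inclusion $g(\hat s)\in\NC_\cB(\hat\bla)$ then says that $g(\hat s)\le0$ and $\hat\bla\tran g(\hat s)=0$.\hfill$\square$

\section{Proof of Theorem~\ref{th:linear}}\label{app:linear}
\underline{\textbf{Step 1: A generic error bound.}} We apply Sard's theorem, as in~\cite{SR}, to Robinson's normal map~\cite{Robinson}. Let $\Pi$ be the projection onto the box $\cS\times\cB\subset\R^{4N}$. Let $J=(\nabla_s\cL,-g)$ and $n(\chi)=J(\Pi\chi)+\chi-\Pi\chi$. The data enter $n$ only through the additive constant $(b^{\mathtt P},b^{\mathtt Q},-\un v,\bar v)$.

Finitely many closed cells, on each of which $\Pi$ is affine, cover $\R^{4N}$. On each cell, $n$ agrees with a map that is smooth near the cell. For almost all data, zero is a regular value of all these maps. Fix such data. Any point close enough to a zero $\chi_0$ of $n$ shares a cell with $\chi_0$. Hence $\|n(\chi)\|\ge c\|\chi-\chi_0\|$ near $\chi_0$, for some $c>0$.

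Since $n(\chi)-\chi$ is bounded, the zero set is compact, and it is nonempty by Brouwer's theorem. It is therefore finite. The ratio $\dist(\chi,n^{-1}(0))/\|n(\chi)\|$ is bounded near the zeros and near infinity, and hence everywhere off the zero set. The projection $\Pi$ maps the zeros onto $\cK=\cM^{-1}(0)$. Taking $\chi$ to be $(s,\bla)$ plus a normal vector at that point, we obtain a constant $c_0$ with
\begin{equation}\label{eq:eb}
\dist((s,\bla),\cK)\le c_0\dist(0,\cM(s,\bla))\qquad\text{on }\cS\times\cB.
\end{equation}
For fixed $s$, the set $\{\bla:(s,\bla)\in\cK\}$ is convex and finite, so it has at most one element. On the finite set $\cK$, the multiplier is thus a Lipschitz function of $s$.

\underline{\textbf{Step 2: Descent.}} Compare $(\tilde u,\bla^+)$ and $(u^\sharp,\bla^\sharp)$ with their nearest points in $\cK$. By~\eqref{eq:Mres}, \eqref{eq:eb}, and the Lipschitz property,
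\begin{equation}\label{eq:lam}
\|\bla^\sharp-\bla^+\|\le c_1(\|\xx\|+\xr+\|\xo\|).
\end{equation}
With~\eqref{eq:gap} and Young's inequality, this gives $\|\xo\|^2\le\frac1{16}\|\xx\|^2+c_2\xr^2$. The constants $c_1,c_2>0$ depend neither on $\eta$ nor on the trajectory. Let $\eta\le\min\{1/(40T),1/(24\Gamma c_2)\}$, so that $w(t)\in\cS$. Insert $\Delta w=\eta\xx$ and $2\langle\xo,\xx\rangle\le\frac14\|\xx\|^2+4\|\xo\|^2$ in~\eqref{eq:desc}. This yields
\begin{equation}\label{eq:e2}
\Phi-\Phi^+\ge\frac{\xr^2}{6\Gamma}+\frac\eta4\|\xx\|^2.
\end{equation}
Define $\Phi_\infty$ and $F_t$ as before, and now let $e_t=\|\xx\|+\xr$. Then $e_t\to0$, and $\xa,\xb,\xc,\xc^+,\|\xo\|$ are all $O(e_t)$.

\underline{\textbf{Step 3: The rate.}} Let $(\hat s_t,\hat\bla_t)\in\cK$ be nearest to $(\tilde u,\bla^+)$, so $\|w-\hat s_t\|=O(e_t)$. This pair is a saddle point of $\cL_\rho(\cdot,\cdot,\hat s_t)$. Hence $u^\sharp(\hat s_t)=\hat s_t$, and~\eqref{eq:P} gives $P(w)\le P(\hat s_t)+O(e_t^2)$. By~\eqref{eq:gap} and~\eqref{eq:lam}, $P(w)-D(\bla^+,w)=O(e_t^2)$. With~\eqref{eq:wstep} we get
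\[
\Phi^+\le P(\hat s_t)/\rho+O(e_t^2).
\]
By uniform continuity, $P(\hat s_t)/\rho\to\Phi_\infty$. Since $\cK$ is finite, equality holds for large $t$. Then~\eqref{eq:e2} gives $F_{t+1}\le c_3(F_t-F_{t+1})$ for large $t$, with $c_3$ independent of the trajectory.

Put $\theta^2=c_3/(1+c_3)$. Then $F_t=O(\theta^{2t})$ and $e_t=O(\theta^t)$. As $\Delta w$, $\Delta\bla$, and $s-w$ are $O(e_t)$, the pair $(s(t),\bla(t))$ converges at this rate to a point of $\cK$. Step~3 of Appendix~\ref{app:main} shows that it is a KKT pair.\hfill$\square$

\section{Proof of Theorem~\ref{th:global}}\label{app:global}
Fix $s\in\cS$ and $\lambda\ge0$. Let $V,y,\zeta$ be as in Lemma~\ref{le:adj}, and put $y_0=0$. For voltages $U$ with $U_0=1$, the injections are $S_i(U)=U_i\sum_{j}((U_i-U_j)/z_{ij})^*$, where $j$ runs over the neighbors of $i$. Define
\[
W(U)=\langle\zeta,S(U)\rangle-\lambda\tran|U|^2.
\]
The function $W(V(s'))=\langle\zeta,s'\rangle-\lambda\tran v(s')$ is stationary at $s'=s$. The derivative of $V(\cdot)$ is invertible, because $S(V(s'))=s'$. Hence $W$ is stationary at $U=V$.

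Substitute $U_i=V_i\phi_i$ with $\phi_0=1$, and use $\zeta_iV_i^*=2y_i$. For some real $c_i$,
\[
W=\sum_{i\in\mathcal N}c_i|\phi_i|^2-2\sum_{(i,j)\in\mathcal E}\re(k_{ij}\phi_i^*\phi_j),\qquad
k_{ij}=\frac{y_iV_j}{z_{ij}}+\Big(\frac{y_jV_i}{z_{ij}}\Big)^*.
\]
Rotating all $\phi_l$ below the line $(i,j)$ by a common angle changes only the term of that line. Stationarity at $\phi=\one$ thus forces $k_{ij}$ to be real. Consequently $W=\text{const}+\sum_{i\in\mathcal N}c_i'|\phi_i|^2+\sum k_{ij}|\phi_i-\phi_j|^2$, and stationarity gives $c_i'=0$. For every $s'\in\cS$ we obtain
\begin{equation}\label{eq:ident}
\lambda\tran v(s')=\lambda\tran v(s)+\langle\zeta,s'-s\rangle-\sum_{(i,j)\in\mathcal E}\re\Big(\frac{y_iV_j+y_jV_i}{z_{ij}}\Big)\left|\frac{V_i(s')}{V_i}-\frac{V_j(s')}{V_j}\right|^2.
\end{equation}

We show that the weights are nonnegative. Of the paths $\mathcal P_i\cap\mathcal P_l$ and $\mathcal P_j\cap\mathcal P_l$, the shorter is contained in $\mathcal P_i\cap\mathcal P_j$. All impedances lie in the first quadrant, so $\min\{G_{il},G_{lj}\}\le G_{ij}$. It follows that $G_{il}G_{lj}\le G_{ij}(G_{il}+G_{jl})$. Multiplying by $\bar s_l/m_l^2$ and summing over $l$ gives $KG\le\kappa'G$ entrywise, where $\kappa'=2\|K\|_\infty$. By~\eqref{eq:angle}, $\kappa'<1$. Lemma~\ref{le:adj} now yields
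\[
|y|\le\frac{2-\mu}{1-\kappa'}\,G\lambda,\qquad
|y-Z\lambda|\le(1-\mu)G\lambda+K|y|\le\Big(\frac{2-\mu}{1-\kappa'}-1\Big)G\lambda.
\]
Since $|V_j-1|\le1-\mu$, we get for all $i\in\mathcal N$ and all $j$
\[
|y_iV_j-(Z\lambda)_i|\le\Big(\frac{(2-\mu)^2}{1-\kappa'}-1\Big)(G\lambda)_i\le(G\lambda)_i\cos\varphi.
\]
The argument of each nonzero entry of $Z$ is within $\varphi$ of the argument of any line impedance $z$. So $\re((Z\lambda)_i/z)\ge(G\lambda)_i\cos\varphi/|z|$, and hence $\re(y_iV_j/z)\ge0$.

By~\eqref{eq:ident}, $\lambda\tran v$ is concave on $\cS$ for each $\lambda\ge0$. At a KKT pair with $\ell(\bar\lambda)\le4a_{\min}$, the function $-\un\lambda\tran v$ is therefore convex, and $C+\bar\lambda\tran v$ is convex by Lemma~\ref{le:track}b). So $\hat s$ minimizes $\cL(\cdot,\bla)$ over $\cS$. Every feasible $s$ then satisfies $C(s)\ge\cL(s,\bla)\ge\cL(\hat s,\bla)=C(\hat s)$. If $v(\hat s)<\bar v$, then $\bar\lambda=0$ and $\ell(\bar\lambda)=0$.\hfill$\square$

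\section{Proofs of Lemmas~\ref{le:pf} and~\ref{le:margin}}\label{app:model}
\underline{\textbf{Lemma~\ref{le:pf}a).}} The map $Q(m)=\one-G(\bar s/m)$ is monotone on positive vectors, with $Q(\one)\le\one$ and $Q(m')>m'$. Its iterates from $\one$ therefore decrease to a fixed point $m\ge Q(m')>m'$. For $\psi=m-m'>0$,
\[
K\psi\le G\Big(\frac{\bar s\,\psi}{m\,m'}\Big)=Q(m)-Q(m')<\psi.
\]
So $K$ has norm below one in the maximum norm weighted by $\psi$, and $\kappa<1$.

For $V,V'\in\mathcal V$, we have $|Z(s/V)^*|\le\one-m$ and $|Z(s/V-s/V')^*|\le K|V-V'|$. The right side of~\eqref{eq:pf} is thus a contraction of $\mathcal V$. Its fixed point is unique and continuous in $s$. Assumption~\ref{as:load} survives a small increase of all entries of $\bar s$, which can only enlarge $\mathcal V$. The derivative in $V$ of the right side of~\eqref{eq:pf} is also a contraction, so the implicit function theorem gives the smooth extension.

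\underline{\textbf{Lemma~\ref{le:pf}b).}} Assumption~\ref{as:load} persists for $(1+\epsilon)\bar s$ with small $\epsilon$, so it implies solvability by a). Conversely, write $Z=e^{\ii\phi}G$, and let $V$ solve~\eqref{eq:pf} for $s=-(1+\epsilon)e^{\ii\phi}\bar s$. Then $V=\one-(1+\epsilon)G(\bar s/V^*)$. For a line $(i,j)$, this gives
\[
V_i=V_j+(1+\epsilon)|z_{ij}|\sum_l\bar s_lV_l/|V_l|^2,
\]
where $l$ runs over the subtree rooted at $j$. By induction from the leaves, all voltages have the same argument, so $V>0$. The vector $m'=V/(1+\epsilon)$ satisfies $m'+G(\bar s/m')=m'+\one-V<\one$.

\underline{\textbf{Lemma~\ref{le:margin}.}} Let $k=\|(I-K)^{-1}\|_\infty\ge1$ and $\xi=k\|G\varrho\|_\infty/\mu$. Differentiate~\eqref{eq:pf} along the segment from $s$ to $s^\circ$, parametrized by $[0,1]$. The first derivative satisfies $|\dot V|\le G\varrho/\mu+K|\dot V|$, so $|\dot V|\le\xi\one$. The second satisfies
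\[
|\ddot V|\le\frac{2\xi}{\mu^2}G\varrho+\frac{2\xi^2}\mu K\one+K|\ddot V|.
\]
Hence $|\ddot V|\le\frac{2\xi^2}\mu(\one+(I-K)^{-1}K\one)\le\frac{2k\xi^2}\mu\one$, and $|\ddot v_i|\le2|\dot V_i|^2+4|\ddot V_i|\le10k\xi^2/\mu$. By Taylor's formula, each entry of $g(s)+g'(s)(s^\circ-s)$ differs from that of $g(s^\circ)$ by at most $5k\xi^2/\mu$.\hfill$\square$

\section{Proofs of Lemmas~\ref{le:adj} and~\ref{le:msg}}\label{app:adj}
\underline{\textbf{Lemma~\ref{le:adj}.}} Since $|Z(sy^*/V^2)|\le K|y|$, the right side of~\eqref{eq:adj} is a contraction in the weighted norm of Appendix~\ref{app:model}. Its fixed point satisfies $|y|\le(2-\mu)G|\lambda|+K|y|$, which gives the bound.

Differentiating~\eqref{eq:pf} gives $\mathrm dV=Z\,\mathrm dI$, where $\mathrm dI=(\mathrm ds/V-s\,\mathrm dV/V^2)^*$. As $Z$ is symmetric,~\eqref{eq:adj} implies $y\tran\mathrm dI=(\lambda V^*-sy^*/V^2)\tran\mathrm dV$. Written out, this is
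\[
\sum_i\frac{y_i}{V_i^*}\,\mathrm ds_i^*-\sum_i\Big(\frac{s_iy_i^*}{V_i^2}\,\mathrm dV_i\Big)^*=\sum_i\lambda_iV_i^*\,\mathrm dV_i-\sum_i\frac{s_iy_i^*}{V_i^2}\,\mathrm dV_i.
\]
The second sums on the two sides have the same real part. Hence $\mathrm d(\lambda\tran v)=2\re\sum_i\lambda_iV_i^*\mathrm dV_i=\langle2y/V^*,\mathrm ds\rangle$.

\underline{\textbf{Lemma~\ref{le:msg}.}} We have $Z_{ij}=Z_{kk}$, where $k$ is the last common bus of the paths to $i$ and $j$, and $Z_{00}=0$. By induction from the leaves, $\alpha_i(t)$ is a sum of one past or present value of $f_j$ for each $j$ in the subtree rooted at $i$. By induction from the root, $\beta_i(t)$ is a sum of one such value of $Z_{ij}f_j$ for each $j$ outside this subtree. Each value travels along the path from $j$ to $i$, and each hop adds at most $\tau_{\max}+1$ to its age. \textbf{STEP 5} then gives~\eqref{eq:msg}.

The bounds follow by induction on $t$. Put $\bar y=2B(I-K)^{-1}G\one$. By~\eqref{eq:f} and~\eqref{eq:msg}, $|E(t)-\one|\le G(\bar s/m)=\one-m$ and $|y(t)|\le2BG\one+K\bar y=\bar y$.\hfill$\square$

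\section{Proof of Lemma~\ref{le:track}}\label{app:track}
Write $h=\|G\|$, $Y=Y(\Lambda)$, and $G_k=K^kG$. Let $\one_j$ be the indicator vector of the subtree rooted at $j$. Then
\[
G=\sum_{(i,j)\in\mathcal E}(|Z_{jj}|-|Z_{ii}|)\one_j\one_j\tran,
\]
so $G$ is positive semidefinite. We can thus write $G_k=G^{1/2}A^kG^{1/2}$, where $A=G^{1/2}\diag(\bar s/m^2)G^{1/2}$ has norm $\kappa$. Likewise, $\|G^{1/2}\diag(\Lambda)G^{1/2}\|$ is the spectral radius of $G\diag(\Lambda)$, which is at most $\|G\Lambda\|_\infty\le Y/2$. Therefore
\begin{equation}\label{eq:Gk}
\|G_k\|\le h\kappa^k,\qquad\|G_k\diag(\Lambda)G_j\|\le\tfrac12hY\kappa^{k+j}.
\end{equation}

Consider any sequences $s,\lambda,E,y$ indexed by all integers that satisfy~\eqref{eq:f} and~\eqref{eq:msg}, with $|s|\le\bar s$, $|\lambda|\le\Lambda$, $E\in\mathcal V$, and $|y|\le Y\one$. Fix a time $t$ and a reference pair with $|s^\circ|\le\bar s$ and $|\lambda^\circ|\le\Lambda$. Let $E^\circ=V(s^\circ)$, and let $y^\circ$ solve~\eqref{eq:adj} for this pair. Define the vectors of largest deviations
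\[
s^{(k)}=\max_{t-kM\le t'\le t}|s(t')-s^\circ|,
\]
and $\lambda^{(k)},E^{(k)},y^{(k)}$ in the same way. On $\mathcal V$, we have $|1/E-1/E^\circ|\le|E-E^\circ|/m^2$ and $|1/E^2-1/(E^\circ)^2|\le2|E-E^\circ|/m^3$. Subtracting~\eqref{eq:pf} and~\eqref{eq:adj} from~\eqref{eq:msg} therefore gives
\begin{align*}
E^{(k)}&\le\frac1\mu Gs^{(k+1)}+KE^{(k+1)},\\
y^{(k)}&\le2G\lambda^{(k+1)}+\frac Y{\mu^2}Gs^{(k+1)}+\Big(G\diag(\Lambda)+\frac{2Y}\mu K\Big)E^{(k+1)}+Ky^{(k+1)}.
\end{align*}
The deviations are bounded and $K^k\to0$, so we may iterate these inequalities:
\begin{align*}
E^{(k)}&\le\frac1\mu\sum_{j\ge0}G_js^{(k+j+1)},\\
y^{(0)}&\le\sum_{k\ge0}G_k\Big(2\lambda^{(k+1)}+\frac Y{\mu^2}s^{(k+1)}\Big)+\frac1\mu\sum_{k,j\ge0}\Big(G_k\diag(\Lambda)G_j+\frac{2Y}\mu G_{k+j+1}\Big)s^{(k+j+2)}.
\end{align*}
By Lemma~\ref{le:adj}, $|\hat\zeta(t)-\zeta(s^\circ,\lambda^\circ)|\le\frac2\mu y^{(0)}+\frac{2Y}{\mu^2}E^{(0)}$. Taking norms and using~\eqref{eq:Gk}, we obtain
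\begin{equation}\label{eq:series}
\|\hat\zeta(t)-\zeta(s^\circ,\lambda^\circ)\|\le\sum_{n\ge1}\big(A_n\|\lambda^{(n)}\|+A_n'\|s^{(n)}\|\big),
\end{equation}
where
\[
A_n=\frac{4h}\mu\kappa^{n-1},\qquad A_n'=\frac{4hY}{\mu^3}\,n\kappa^{n-1}+\frac{hY}{\mu^2}(n-1)\kappa^{n-2},
\]
and the last term is absent for $n=1$.

\underline{\textbf{Proof of b).}} Apply~\eqref{eq:series} to the constant sequences given by $(s,\lambda)$ and the solutions of~\eqref{eq:pf} and~\eqref{eq:adj}, with reference $(s',\lambda')$. The claim follows from $\sum_nA_n\le H/\sqrt2$ and $\sum_nA_n'\le5hY/(\mu^3(1-\kappa)^2)=\ell(\Lambda)/4$.

\underline{\textbf{Proof of a).}} Extend the trajectory by $E=\one$ and $y=0$ at negative times, so that~\eqref{eq:f} and~\eqref{eq:msg} hold at all times. Take $\Lambda=B\one$ and the reference $(s(t),\lambda(t))$. Then
\[
\|s^{(n)}\|\le\sum_{k=1}^{nM}\|\Delta s(t-k)\|,\qquad\|\lambda^{(n)}\|\le\sqrt2\sum_{k=1}^{nM}\|\Delta\bla(t-k)\|.
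\]
The increments at time $t-k$ occur only for $n\ge k/M$. For such $n$, Bernoulli's inequality gives $(1-\omega)^n\le(1-\omega)^{k/M}\le(1-1/T)^k$. Since $1-\omega-\kappa=\omega$, we also have
\[
\sqrt2\sum_{n\ge1}\frac{A_n}{(1-\omega)^n}=\frac{4\sqrt2\,h}{\mu\omega}\le H,\qquad
\sum_{n\ge1}\frac{A_n'}{(1-\omega)^n}=\frac{4hY(1-\omega)}{\mu^3\omega^2}+\frac{hY}{\mu^2\omega^2}\le\ell.
\]
The total coefficients of $\|\Delta\bla(t-k)\|$ and $\|\Delta s(t-k)\|$ in~\eqref{eq:series} are therefore at most $(1-1/T)^kH$ and $(1-1/T)^k\ell$.\hfill$\square$

\section{Proof of Lemma~\ref{le:desc}}\label{app:desc}
Write $u=u(\bla,w)$ and $u^+=u(\bla^+,w^+)$. \textbf{STEP 2} says that $\hat\zeta-\zeta(s,\lambda)\in\nabla_s\cL_\rho(s,\bla,w)+\NC_\cS(s)$. The operator on the right is $(\rho/2)$-strongly monotone in $s$. With Lemma~\ref{le:track}, this gives
\begin{equation}\label{eq:u}
\|s-u\|\le2\xc,\qquad\|u-\tilde u\|\le2\xa,\qquad\|\tilde u-u^+\|\le2\xb,\qquad\|u^+-s^+\|\le2\xc^+.
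\end{equation}
The first bound in~\eqref{eq:res} follows.

\underline{\textbf{The multiplier update.}} Since $\bla^+$ is the projection of $\bla+\gamma g(s)$ onto $\cB$, the vector $n=g(s)-\Delta\bla/\gamma$ lies in $\NC_\cB(\bla^+)$. Also $\|g(\tilde u)-n\|\le H(2\xa+2\xc)+H\Gamma\xa=H\xr$, which is the second bound in~\eqref{eq:res}. The two inequalities in~\eqref{eq:gap} follow from
\begin{align*}
P(w)&\ge\cL_\rho(u^\sharp,\bla^+,w)\ge D(\bla^+,w)+\frac\rho4\|\xo\|^2,\\
P(w)&\le\cL_\rho(\tilde u,\bla^\sharp,w)=D(\bla^+,w)+\langle g(\tilde u),\bla^\sharp-\bla^+\rangle,
\end{align*}
and $\langle n,\bla^\sharp-\bla^+\rangle\le0$.

Next, $\langle n,\Delta\bla\rangle\ge0$ gives $\langle g(s),\Delta\bla\rangle\ge\rho\Gamma\xa^2$. We have $\|g(s)-g(u)\|\le2H\xc$, and $\nabla_\bla D$ is $(2H^2/\rho)$-Lipschitz in $\bla$. Hence
\begin{equation}\label{eq:lstep}
\Psi(\bla^+,w)-\Psi(\bla,w)\le-(\Gamma-1)\xa^2+2\xa\xc.
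\end{equation}

\underline{\textbf{The anchor update.}} Use $u^\sharp=u^\sharp(w)$ as a trial point for $P(w^+)$ in~\eqref{eq:P}, and $u^+$ as a trial point for $D(\bla^+,w)$. This gives
\[
\frac{P(w^+)-P(w)}\rho\le\langle w-u^\sharp,\Delta w\rangle+\frac{\xb^2}2,\qquad
\frac{D(\bla^+,w^+)-D(\bla^+,w)}\rho\ge\langle w-u^+,\Delta w\rangle+\frac{\xb^2}2.
\]
So the left side of~\eqref{eq:wstep} is at most $\langle w+u^+-2u^\sharp,\Delta w\rangle+\xb^2/2$. Now~\eqref{eq:wstep} follows from~\eqref{eq:u} and
\[
w+u^+-2u^\sharp=2\xo-\xx+(s-\tilde u)+(u^+-\tilde u).
\]

\underline{\textbf{The price error.}} By definition, $\xc^+=(1-1/T)\xc+\xa+(\ell/\rho)\|\Delta s\|$. By~\eqref{eq:u}, $\|\Delta s\|\le2(\xa+\xb+\xc+\xc^+)$. Using $\ell/\rho\le1/(8T)$ and solving for $\xc^+$, we find
\[
\xc^+\le\Big(1-\frac2{4T-1}\Big)\xc+\frac2{4T-1}\cdot\frac{(4T+1)\xa+\xb}2.
\]
This proves the last bound in~\eqref{eq:res}. Convexity of the square and $T\ge2$ also give
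\begin{equation}\label{eq:cstep}
(\xc^+)^2-\xc^2\le\frac{-2\xc^2+(4T+1)^2\xa^2+\xb^2}{4T-1}\le-\frac{\xc^2}{2T}+6T\xa^2+\frac{\xb^2}7.
\end{equation}

\underline{\textbf{Combining the bounds.}} Add~\eqref{eq:wstep}, \eqref{eq:lstep}, and~\eqref{eq:cstep}. Use $2\xa\xb\le\xa^2+\xb^2$ and $2\xc(\xa+\xb)\le\xc^2/(4T)+8T(\xa^2+\xb^2)$. The result is
\[
\Phi^+-\Phi\le-(\Gamma-14T-2)\xa^2-\frac{\xc^2}{4T}+(8T+4)\xb^2+\langle2\xo-\xx,\Delta w\rangle.
\]
Since $\Gamma\ge30T\ge60$, we have $\Gamma-14T-2\ge\Gamma/2$ and $8T+4\le10T$. Finally, by the Cauchy--Schwarz inequality,
\[
\xr^2\le\Big(\frac{2(\Gamma+2)^2}\Gamma+16T\Big)\Big(\frac\Gamma2\xa^2+\frac{\xc^2}{4T}\Big)\le3\Gamma\Big(\frac\Gamma2\xa^2+\frac{\xc^2}{4T}\Big).
\]
This proves~\eqref{eq:desc}.\hfill$\square$

\end{document}
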